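\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\d{\partial}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\Dom{\operatorname{Dom}}

\title{{\bf Correlated Colliding Stacks:\\ Exact Spectrum and Deadlock Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how correlation between processors affects deadlock in Brownian models of shared memory with unit variances. For two
driftless stacks with constant correlation $\rho\in(-1,1)$, we determine the whole spectrum of the absorbed process and its
quasi-stationary distribution (QSD) in terms of the Dirichlet problem in a triangle. The deadlock rate is always $\pi^2/2$. The rate of
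convergence to the QSD is exactly $3\pi^2/2$ if $\rho\geq-1/2$, and is smaller if $\rho<-1/2$. The deadlock rate is nondecreasing in
$\rho$ for two contracting stacks and for the banker algorithm with two customers and nonpositive drifts. It is nonincreasing for two
expanding stacks. For $d\geq3$ driftless stacks, adapted correlations can force deadlock before a deterministic time. From empty
memory, the optimal such time is asymptotic to $\pi/(2d^2)$.
\end{abstract}

\section{Introduction}

Processors that share a memory often work on the same task, so their requests are correlated. Does this bring deadlock closer?

Champagnat, Schott and Villemonais \cite{CSV} describe deadlock by three objects: the QSD $\alpha$, the deadlock rate $\lambda_0$, and
the rate $\gamma$ at which the system conditioned on survival approaches $\alpha$. Their Theorem~4.3 states that these objects exist,
but does not give their values. They simulate two correlated stacks, see $\lambda_0$ grow with the coupling parameter, and attribute the
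growth to correlation.

We solve the model that they simulated. Correlation turns out to have no effect on $\lambda_0$. The observed growth comes from the
variances, which the same parameter also changes. This is the first sign of a stronger structure. For constant correlation
$\rho\neq0$ the reflection is oblique and the generator is not symmetric. Nevertheless its spectrum is real, and is the union of the
Dirichlet spectra of an interval and of an isosceles triangle (Theorem~\ref{thm:spec}). This gives a formula for $\alpha$ and the exact
value of $\gamma$. The latter has a transition at $\rho=-1/2$, where the triangle is equilateral. To our knowledge, the spectrum, $\alpha$
and $\gamma$ were previously known only for independent stacks.

We then leave this model in two directions. With drifts of a common sign, that sign decides the direction in which correlation acts
(Theorem~\ref{thm:sign}). With three or more driftless stacks, adapted correlations can make the deadlock rate infinite, but cannot
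reduce it below $0.95\,d^2$ (Theorem~\ref{thm:many}).

Section~\ref{sec:ex} presents the models and earlier work. Section~\ref{sec:int} establishes the intertwining relation on which the
two-dimensional results rest. The main results and their proofs are in Section~\ref{sec:main}. We return to the simulations of
\cite{CSV} in Section~\ref{sec:sim}, and list open questions in Section~\ref{sec:ccl}.

\section{Examples}
\label{sec:ex}

A \emph{coupling} is a family $B^1,\ldots,B^d$ of processes, each of which is a standard Brownian motion for one common filtration.
Their correlations may depend on time and on the past. When $d=2$ and $\langle B^1,B^2\rangle_t=\rho t$, we speak of \emph{constant
correlation} $\rho$. We then always assume $|\rho|<1$.

\subsection{Colliding stacks}
\label{sec:stacks}

Two stacks grow from the two ends of the memory $[0,1]$. Their sizes are
\begin{equation}
\label{eq:model}
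X^i_t=X^i_0+B^i_t+K^i_t,
\end{equation}
where $K^i$ is the smallest nondecreasing process starting at $0$ that keeps $X^i$ nonnegative. The state space is
$E=\{(x,y):x,y\geq0,\ x+y<1\}$. We write $T$ for its interior and $\d$ for the closed hypotenuse, and we call the other two sides the
legs. Deadlock occurs at the hitting time $\tau$ of $\d$. A QSD is a probability measure $\alpha$ on $E$ such that
$\PP_\alpha(X_t\in\cdot\mid t<\tau)=\alpha$ for all $t$.

The discrete problem is due to Knuth \cite{Kn}. It was analysed by Yao \cite{Yao} and Flajolet \cite{Fl}, through diffusion limits by
Louchard and Schott \cite{LS}, and through large deviations by Maier \cite{Ma}. For $\rho=0$, reflection in the legs turns the problem
into that of Brownian motion in a square. For $\rho\neq0$ this classical method fails, because a reflection changes the sign of $\rho$.

For $\rho=-1/2$, the process is a linear image of the reflected Brownian motion in an equilateral triangle that Lawler, Schramm and
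Werner \cite{LSW} related to $\mathrm{SLE}_6$. Dub\'edat \cite{Du} and Kager \cite{Kag} studied families of reflected Brownian motions
containing this one. They found uniform exit distributions and intertwinings with a Bessel process.

\subsection{Banker algorithm}
\label{sec:banker}

Give customer $i\in\{1,2\}$ a constant drift $b_i$ and a maximal claim $m_i\in(0,\infty]$. Then $X^i$ is the Skorokhod reflection of
$X^i_0+B^i_t+b_it$ in $[0,m_i]$, and $\tau$ is defined as before. When $m_1=m_2=\infty$ we obtain stacks with drift. They are
\emph{contracting} if $b_1,b_2\leq0$ and \emph{expanding} if $b_1,b_2\geq0$.

Reflection is monotone in the starting point. For constant correlation, $t\mapsto\PP_0(t<\tau)$ is therefore submultiplicative, and the
deadlock rate
$$
\lambda_0=-\lim_{t\to\infty}t^{-1}\log\PP_0(t<\tau)
$$
exists. Comets, Delarue and Schott \cite{CDS} obtained correlated reflected diffusions as limits of the banker algorithm in a random
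environment. In dimension two they found three asymptotic regimes for the deadlock time. Our comparison of different correlations will
hold for fixed values of all the parameters.

\subsection{The model in higher dimension}

For $d$ driftless stacks we use \eqref{eq:model} for $1\leq i\leq d$. We write $|X_t|=\sum_iX^i_t$ and set
$\tau=\inf\{t:|X_t|=1\}$.

\section{An intertwining relation}
\label{sec:int}

In this section we consider two driftless stacks with constant correlation $\rho$. Constants $C,c>0$ may depend on $\rho$. Put
$$
L=\tfrac12\d_{xx}+\rho\,\d_{xy}+\tfrac12\d_{yy},\qquad \eta(x,y)=\cos\pi x+\cos\pi y .
$$
The function $\eta$ is positive on $E$ and vanishes on $\d$. On the space $\mathcal B(E)$ of bounded Borel functions, let
$P_tf(z)=\EE_z[f(X_t);\,t<\tau]$. We set $P_tf=0$ on $\d$.

In one dimension, differentiation turns reflection into absorption. This is Siegmund's duality \cite{Si}. See \cite{BS} for a
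multidimensional version, and \cite{Wa,AOW} for its use with non-colliding independent particles. We apply this idea to $\d_{xy}$. The
point is that the absorbing side also produces a Dirichlet condition, for every $\rho$.

Let $A$ be the self-adjoint operator $-L$ on $L^2(T)$ with Dirichlet conditions on \emph{all three} sides. Denote its eigenvalues by
$\mu_1(\rho)<\mu_2(\rho)\leq\cdots$. A linear map turns $L$ into $\frac12\Delta$ and $T$ into an isosceles triangle with apex angle
$\arccos(-\rho)$. We use the regularity of the Dirichlet problem in a convex polygon \cite[Chapters 3 and 4]{Gr}: for $p=2$ and for some
$p>2$,
\begin{equation}
\label{eq:reg}
\|A^{-1}f\|_{W^{2,p}(T)}\leq C\|f\|_{L^p(T)} .
\end{equation}
By Sobolev's embeddings, the space $\cW=\Dom(A^2)$, normed by $\|A^2w\|_2$, embeds continuously in $C^1(\overline T)$.

Let $\cQ$ be the space of continuous functions on $[0,1]$ vanishing at both ends, with the supremum norm. Let $S_t$ be the Dirichlet heat
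semigroup on $\cQ$, with generator $q\mapsto\frac12q''$. For $w\in\cW$, put
$$
\Gamma w(s)=-(1+\rho)\,w_x(s,1-s).
$$
Since $w$ vanishes on the three sides, $w_x=w_y$ on $\d$ and $\nabla w=0$ at the vertices. Hence $\Gamma:\cW\to\cQ$ is bounded. On
$\cH=\cW\times\cQ$, define
\begin{equation}
\label{eq:M}
M_t(w,q)=\Big(e^{-tA}w,\ S_tq+\int_0^tS_{t-s}\Gamma e^{-sA}w\,ds\Big).
\end{equation}
This is a strongly continuous semigroup. Its generator is
$$
G(w,q)=(-Aw,\ \tfrac12q''+\Gamma w),\qquad \Dom(G)=\Dom(A^3)\times\{q\in C^2:q,q''\in\cQ\}.
$$
As $G$ is a bounded perturbation of the generator of a compact semigroup, $M_t$ is compact for $t>0$ \cite[Section 3.1]{Pa}.

Finally, for integrable $w$ and $q$, let $\Lambda(w,q)=Jw+Iq$, where
$$
Jw(x,y)=\int_T\mathbf 1_{x<x',\,y<y'}\,w(x',y')\,dx'dy',\qquad
Iq(x,y)=\int_0^1\mathbf 1_{x<s,\,y<1-s}\,q(s)\,ds .
$$
If $w$ and $q$ are continuous, then $h=\Lambda(w,q)$ vanishes on $\d$ and satisfies on $\overline T$
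\begin{equation}
\label{eq:der}
h_x=-\int_y^{1-x}w(x,y')\,dy'-q(x),\qquad h_y=-\int_x^{1-y}w(x',y)\,dx'-q(1-y).
\end{equation}
Thus $w=h_{xy}$ and $q(s)=-h_x(s,1-s)$, so $\Lambda:\cH\to\mathcal B(E)$ is injective. Conversely, every $h\in C^2(\overline T)$ vanishing
on $\d$ equals $\Lambda(w,q)$ for this choice of $w$ and $q$. Indeed, the difference vanishes on $\d$ and has zero derivative in $x$. For
example, $\eta=\Lambda(0,\pi\sin\pi\cdot)$.

\begin{prop}
\label{prop:int}
\begin{enumerate}
\item[(i)] $P_t\Lambda=\Lambda M_t$ on $\cH$ for all $t\geq0$.
\item[(ii)] For each $t>0$ there is a bounded operator $R_t:\mathcal B(E)\to\cH$ such that $P_t=\Lambda R_t$.
\item[(iii)] $|\Lambda M_1v|\leq C\|v\|_{\cH}\,\eta$ on $E$, for all $v\in\cH$.
\end{enumerate}
\end{prop}

Part (ii) ensures that no eigenvalue of $P_t$ is missed by $M_t$.

\begin{proof}
(i) Let $v=(w,q)\in\Dom(G)$ and $h=\Lambda v$. By \eqref{eq:der}, $h\in C^2(\overline T)$, with $h_x=0$ on $\{x=0\}$ and $h_y=0$ on
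$\{y=0\}$. Put $g(s)=w_x(s,1-s)=w_y(s,1-s)$. Integrating once, and using $w=0$ on $\d$, we find
\begin{align*}
J(w_{xx})&=\int_y^{1-x}\big[g(1-y')-w_x(x,y')\big]dy'=Ig+(Jw)_{xx},\\
J(w_{xy})&=\int_x^{1-y}\big[g(x')-w_x(x',y)\big]dx'=Ig+w=Ig+(Jw)_{xy}.
\end{align*}
By symmetry, $J(w_{yy})=Ig+(Jw)_{yy}$. Hence $LJw=JLw+I\Gamma w$. Also
$LIq=\frac12(q'(1-y)-q'(x))=I(\frac12q'')$. Together these give $L\Lambda v=\Lambda Gv$.

The map $s\mapsto M_sv$ is $C^1$ in $\cH$ and continuous in $\Dom(G)$. So $u(s,\cdot)=\Lambda M_sv$ is of class $C^{1,2}$ up to the
boundary and solves $\d_su=Lu$. Apply It\^o's formula to $u(t-s,X_s)$ on $[0,t\wedge\tau]$. The terms in $dK^i$ vanish and $u=0$ on $\d$,
so $u(t,\cdot)=P_th$. The identity extends to $\cH$ by density.

(ii) Let $f\in C_c^\infty(T)$ with $|f|\leq1$, so that $f=\Lambda(f_{xy},0)$. Write $(w_s,q_s)=M_s(f_{xy},0)$ and fix $s=t/3$. The
constants in this step may depend on $t$, but not on $f$. By \eqref{eq:reg}, for $\varphi\in L^2(T)$,
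$$
|\langle A^{-1}f_{xy},\varphi\rangle|=|\langle f,\d_{xy}A^{-1}\varphi\rangle|\leq C\|\varphi\|_2 .
$$
Hence $\|w_s\|_{\cW}=\|A^3e^{-sA}A^{-1}f_{xy}\|_2\leq C$. By (i), $Iq_s=P_sf-Jw_s$, so $q_s$ has a primitive bounded by $C$. Integrating
by parts against the smooth kernel of $S_s$ gives $\|S_sq_s\|_\infty\leq C$. By \eqref{eq:M}, $(w_{2s},q_{2s})$ lies in a fixed ball of
$\cH$. Therefore $(w_t,q_t)$ lies in a fixed compact set $\mathcal C\subset\cH$.

Consider the Borel functions $f:T\to[-1,1]$ for which $P_tf\in\Lambda\mathcal C$. By dominated convergence and compactness, this class is
closed under pointwise limits. It contains the test functions above, hence all Borel functions bounded by $1$. Values on the legs do not
matter, since $X^i_t$ has no atom at $0$. As $\Lambda$ is injective, $R_t=\Lambda^{-1}P_t$ is well defined, linear and bounded.

(iii) Let $(w,q)=M_1v$. The bound $\|S_s\|_{\cQ\to C^1}\leq Cs^{-1/2}$ for $s\leq1$ gives
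$\|w\|_{C^1}+\|q\|_{C^1}\leq C\|v\|$. Since $w(0,\cdot)=0$ and $q(0)=q(1)=0$, formula \eqref{eq:der} shows that $h=\Lambda(w,q)$
satisfies $|h_x(x,y)|\leq C\|v\|\sin\pi x$. It remains to integrate in the first variable from $x$ to $1-y$.
\end{proof}

We also need to place $\mu_1(\rho)$ among the eigenvalues $n^2\pi^2/2$ of the interval.

\begin{lem}
\label{lem:mu}
We have $\mu_1(-1/2)=2\pi^2$, and $\mu_1(\rho)>2\pi^2$ for $-1/2<\rho<1$. For $-1<\rho<-1/2$,
$$
\pi^2/2+3\pi^2(1+\rho)\leq\mu_1(\rho)<2\pi^2 .
$$
Moreover, $\mu_1(\rho)\to\pi^2/2$ as $\rho\downarrow-1$.
\end{lem}

\begin{proof}
The formula
$$
\mu_1(\rho)=\inf\Big\{\tfrac12\int_T(w_x^2+2\rho w_xw_y+w_y^2):\ w\in C_c^\infty(T),\ \|w\|_2=1\Big\}
$$
extends $\mu_1$ to a concave and upper semicontinuous, hence continuous, function on $[-1,1]$. For $\rho=\pm1$, the form involves only
the derivative along the lines $s\mapsto(x+s,y\pm s)$. The supremum of the lengths of their parameter intervals in $T$ is $1/2$ for the
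sign $+$, and $1$ for the sign $-$. The sharp one-dimensional Poincar\'e inequality gives $\mu_1(1)=2\pi^2$ and $\mu_1(-1)=\pi^2/2$.

For $\rho=-1/2$, the function
$$
\sin2\pi x+\sin2\pi y-\sin2\pi(x+y)=4\sin\pi x\,\sin\pi y\,\sin\pi(x+y)
$$
is a positive eigenfunction with eigenvalue $2\pi^2$. For $\rho=0$, the function $\eta\sin\pi x\sin\pi y$ is a positive eigenfunction
with eigenvalue $5\pi^2/2$. All the claims follow from these four values by concavity and continuity.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Spectrum and quasi-stationary distribution of two stacks}

We begin with the deadlock rate, for which the correlation need not be constant.

\begin{prop}
\label{prop:any}
For two driftless stacks, every coupling, every $z\in E$ and every $t\geq0$,
$$
\tfrac12\eta(z)\,e^{-\pi^2t/2}\leq\PP_z(t<\tau)\leq\pi^2e^{\pi}(1+t)^2e^{-\pi^2t/2}.
$$
\end{prop}

Until deadlock, $X^1$ and $1-X^2$ are two reflected Brownian motions in $[0,1]$, and $\tau$ is their meeting time. Seen in this way, the
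proposition is an instance of the efficiency of order-preserving couplings, studied by Burdzy and Kendall \cite{BK}. The eigenfunction
argument comes from that theory.

\begin{proof}
For $0<k\leq\pi$, let $h_k=\cos kx+\cos ky$. Each $e^{k^2t/2}\cos kX^i_t$ is a martingale, hence so is $e^{k^2t/2}h_k(X_t)$. Stop it at
$t\wedge\tau$. The choice $k=\pi$ gives the lower bound. On $\overline T$,
$$
h_k=2\cos\tfrac{k(x+y)}2\cos\tfrac{k(x-y)}2\geq2\cos^2\tfrac k2 .
$$
So $\PP_z(t<\tau)\leq e^{-k^2t/2}/\cos^2(k/2)$ for $k<\pi$. Take $k=\pi-1/(1+t)$.
\end{proof}

\begin{thm}
\label{thm:spec}
Consider two driftless stacks with constant correlation $\rho\in(-1,1)$, so that $\lambda_0=\pi^2/2$.
\begin{enumerate}
\item[(i)] For $t>0$, the operator $P_t$ is compact on $\mathcal B(E)$. Its nonzero eigenvalues, counted with algebraic multiplicity, are
$$
e^{-tn^2\pi^2/2}\quad(n\geq1)\qquad\text{and}\qquad e^{-t\mu_k(\rho)}\quad(k\geq1).
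$$
\item[(ii)] There is a unique QSD $\alpha$. There are $c,C>0$, depending on $\rho$, such that for all $t\geq0$
$$
ce^{-\gamma t}\leq\sup_\nu\big\|\PP_\nu(X_t\in\cdot\mid t<\tau)-\alpha\big\|_{TV}\leq Ce^{-\gamma t}.
$$
Here $\nu$ ranges over the probability measures on $E$, and
$$
\gamma=\begin{cases}3\pi^2/2&\text{if }\rho\geq-1/2,\\ \mu_1(\rho)-\pi^2/2&\text{if }\rho<-1/2.\end{cases}
$$
In the second case $3\pi^2(1+\rho)\leq\gamma<3\pi^2/2$, and $\gamma\to0$ as $\rho\downarrow-1$.
\item[(iii)] Let $U=(A-\pi^2/2)^{-1}\eta$. Then $\alpha$ has a density proportional to $\eta+\rho\,U_{xy}$. Under $\alpha$, the
probability that the memory location $s\in(0,1)$ is free is proportional to $\sin\pi s$. If $\rho>0$, the density is unbounded near the
origin.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Proposition~\ref{prop:int}, $P_t=\Lambda M_{t/2}R_{t/2}$, which is compact. A generalized eigenvector of $P_t$ for a nonzero
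eigenvalue lies in the range of $P_t$, hence in $\Lambda\cH$. So $\Lambda$ is a bijection between the corresponding generalized
eigenspaces of $M_t$ and $P_t$.

By \eqref{eq:M}, $M_t$ is block triangular, with diagonal blocks $e^{-tA}$ and $S_t$. Its resolvent and its Riesz projections are
triangular too. Its nonzero eigenvalues are therefore those of the two blocks, and the algebraic multiplicities add.

(ii) Let $\lambda_1=\min(2\pi^2,\mu_1(\rho))$. By Lemma~\ref{lem:mu}, $\gamma=\lambda_1-\lambda_0$ is positive and has the stated
properties. The largest eigenvalue $e^{-\lambda_0t}$ of $M_t$ is simple, with eigenvector $v_0=(0,\pi\sin\pi\cdot)$. The next one is
$e^{-\lambda_1t}$. It is simple unless $\rho=-1/2$, when it is double.

In that case there is no Jordan block. Indeed, $M_t$ commutes with the involution that replaces $w(x,y)$ by $w(y,x)$ and $q(s)$ by
$q(1-s)$. The first eigenfunction of $A$ is even under this involution, and $\sin2\pi s$ is odd. The count in (i), applied to the even and
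odd subspaces, shows that the eigenvalue is simple on each.

The Riesz decomposition of $M_1$ now gives a bounded linear form $\ell$ on $\cH$ such that
$$
\|M_tv-e^{-\lambda_0t}\ell(v)v_0\|\leq Ce^{-\lambda_1t}\|v\|,\qquad t\geq0 .
$$
For $t\geq2$, write $P_t=\Lambda M_1M_{t-2}R_1$ and apply Proposition~\ref{prop:int}(iii). With
$\tilde\alpha(f)=e^{\lambda_0}\ell(R_1f)$, we obtain
\begin{equation}
\label{eq:exp}
\big|e^{\lambda_0t}P_tf-\tilde\alpha(f)\,\eta\big|\leq Ce^{-\gamma t}\|f\|_\infty\,\eta\quad\text{on }E .
\end{equation}
Thus $\tilde\alpha$ is the limit in total variation of the positive measures $e^{\lambda_0t}P_t(0,\cdot)/\eta(0)$. It is a finite
positive measure which does not charge the legs. It satisfies $\tilde\alpha(\eta)=1$ and
$\tilde\alpha P_t=e^{-\lambda_0t}\tilde\alpha$. So $\alpha=\tilde\alpha/\tilde\alpha(E)$ is a QSD.

Integrate \eqref{eq:exp} against $\nu$, for $f$ and for $1$, and take the quotient. The factor $\nu(\eta)$ cancels. This proves the upper
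bound for large $t$, and it is trivial for bounded $t$. Uniqueness of the QSD follows.

For the lower bound, we choose a real $v\neq0$ with $Gv=-\lambda_1v$. If $\lambda_1=2\pi^2$, take $v=(0,\sin2\pi\cdot)$. Otherwise take
$v=(w,q)$, where $w$ is the first eigenfunction of $A$ and $q\in\cQ$ solves $\frac12q''+\mu_1q=-\Gamma w$. This equation is solvable
because $\pi^2/2<\mu_1<2\pi^2$. The function $\psi=\Lambda v$ satisfies $P_t\psi=e^{-\lambda_1t}\psi$, so $\alpha(\psi)=0$. At a point $z$
with $\psi(z)\neq0$, \eqref{eq:exp} gives
$$
\big|\EE_z[\psi(X_t)\mid t<\tau]\big|=\frac{e^{-\lambda_1t}|\psi(z)|}{\PP_z(t<\tau)}\geq ce^{-\gamma t}.
$$

(iii) Let $F(x,y)=\alpha([0,x)\times[0,y))$ on $\overline T$. Then $F(s,1-s)$ is the probability that $s$ is free. By Fubini's theorem,
\begin{equation}
\label{eq:fub}
\alpha(\Lambda(w,q))=\langle w,F\rangle+\int_0^1q(s)F(s,1-s)\,ds .
\end{equation}
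Differentiating $\alpha(\Lambda M_tv)=e^{-\lambda_0t}\alpha(\Lambda v)$ gives $\alpha(\Lambda(G+\lambda_0)v)=0$ for $v\in\Dom(G)$. The
choices $v=(0,\sin n\pi\cdot)$ with $n\geq2$ show that $F(s,1-s)=c_0\sin\pi s$ almost everywhere. Here $c_0>0$, because
$\alpha(\eta)>0$. The choice $v=(w,0)$ with $w\in\Dom(A^3)$ then gives
\begin{equation}
\label{eq:F}
\langle(A-\lambda_0)w,F\rangle=c_0\int_0^1\Gamma w(s)\sin\pi s\,ds .
\end{equation}

Let $\Phi=y\sin\pi x+x\sin\pi y$. It vanishes on the legs, and
$$
\Phi(s,1-s)=\sin\pi s,\qquad \Phi_{xy}=\pi\eta,\qquad (L+\lambda_0)\Phi=\pi\rho\,\eta .
$$
By Green's formula,
$$
\int_0^1\Gamma w(s)\sin\pi s\,ds=\langle Aw,\Phi\rangle+\langle w,L\Phi\rangle=\langle(A-\lambda_0)w,\Phi+\pi\rho U\rangle .
$$
The functions $(A-\lambda_0)w$ are dense in $L^2(T)$, so \eqref{eq:F} yields $F=c_0(\Phi+\pi\rho U)$ almost everywhere. For
$f\in C_c^\infty(T)$, \eqref{eq:fub} reads $\alpha(f)=\langle f_{xy},F\rangle$. Since $U\in H^2(T)$, the measure $\alpha$ has density
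$c_0\pi(\eta+\rho U_{xy})$. In particular $F$ is continuous, and both formulas for $F$ hold everywhere.

Finally, let $\rho>0$ and $\beta=\arccos(-\rho)>\pi/2$. The function $U=\int_0^\infty e^{\lambda_0t}e^{-tA}\eta\,dt$ is positive in $T$ and
satisfies $LU\leq0$. It belongs to $C^1(\overline T)$ by \eqref{eq:reg}. In the coordinates where $L=\frac12\Delta$, take polar
coordinates $(r,\theta)$ at the apex, with $0<\theta<\beta$. By Hopf's lemma, $U\geq cr^{\pi/\beta}\sin(\pi\theta/\beta)$ on a small arc
$r=r_0$. By the maximum principle, the same holds for $r\leq r_0$. Hence $F(\varepsilon,\varepsilon)\geq c\varepsilon^{\pi/\beta}$ for
small $\varepsilon$. As $\pi/\beta<2$, the density cannot be bounded near the origin.
\end{proof}

\subsection{Stacks with drift and the banker algorithm}

The driftless stacks lie at the border of two families of models, in which correlation acts in opposite directions.

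\begin{thm}
\label{thm:sign}
Consider the model of Section~\ref{sec:banker} with constant correlation $\rho\in(-1,1)$. Fix $t>0$ and a starting point
$z\in E$ with $z_i\leq m_i$.
\begin{enumerate}
\item[(i)] Suppose that $b_1,b_2\leq0$, with $m_1,m_2$ arbitrary. Then $\PP_z(t<\tau)$ is nonincreasing in $\rho$, and $\lambda_0$ is
nondecreasing in $\rho$.
\item[(ii)] Suppose that $b_1,b_2\geq0$ and $m_1=m_2=\infty$. Then the expected free memory $\EE_z[1-|X_t|;\,t<\tau]$ is nondecreasing in
$\rho$, and $\lambda_0$ is nonincreasing in $\rho$.
\end{enumerate}
\end{thm}

Both parts apply to driftless stacks. There, raising $\rho$ makes $\tau$ smaller in the stochastic order, while the exponential rate of
its tail stays the same.

The proof follows the principle of Slepian's inequality \cite{Sl}: the effect of correlation has the sign of a mixed derivative.
Proposition~\ref{prop:int} lets us keep track of that sign in the presence of reflection and absorption. Call $h$ \emph{submodular} if
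$$
h(x,y)+h(x',y')\leq h(x,y')+h(x',y)
$$
for every rectangle $[x,x']\times[y,y']$ in its domain, and \emph{supermodular} if $-h$ is submodular. Let $\cS$ be the set of continuous
submodular functions on $\overline T$ that are nonnegative on $\d$. We write $P^\rho_t$ for the semigroup of Section~\ref{sec:int}.

\begin{lem}
\label{lem:sub}
If $h\in\cS$, $t>0$ and $\rho\leq\rho'$, then $P_t^\rho h\in\cS$ and $P_t^{\rho'}h\leq P_t^\rho h$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:int}(ii), $P^\rho_th$ is continuous and vanishes on $\d$. It remains to prove submodularity and the inequality.
Both are preserved under bounded pointwise limits of $h$ on $E$.

First let $h=\Lambda(w,q)$, with $w\in C_c^\infty(T)$, $w\leq0$ and $q\in C_c^\infty(0,1)$. Then $u(s,\cdot)=P^\rho_sh$ satisfies
$u_{xy}=e^{-sA}w\leq0$, so it is submodular. Apply It\^o's formula to $u(t-s,X_s)$ as in Proposition~\ref{prop:int}(i), but with
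correlation $\rho'$. The drift is $(\rho'-\rho)u_{xy}\leq0$, which gives the inequality.

The map $\Lambda$ is continuous from $L^1\times L^1$ to the supremum norm. So the conclusions extend to all $h\in C^2(\overline T)$ with
$h_{xy}\leq0$ and $h=0$ on $\d$.

Next let $h$ be smooth, with $h_{xy}\leq0$ and $p(x):=h(x,1-x)>0$. The functions $h-p(x)e^{n(x+y-1)}$ vanish on $\d$ and converge
boundedly to $h$ on $E$. Their mixed derivative is $h_{xy}-n(p'+np)e^{n(x+y-1)}$, which is nonpositive for large $n$. So the conclusions
hold for $h$.

Finally, every $h\in\cS$ is a uniform limit of such smooth functions. To see this, compose $h$ with a slight contraction towards the
centroid of $T$, mollify, and add a small constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $\delta=t/n$, and let $\Theta$ act on coordinate $i$ by $x\mapsto(x+b_i\delta)^+\wedge m_i$. Define a process $Y$, started at $z$ and
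driven by the same Brownian motions as $X$. It follows \eqref{eq:model} between multiples of $\delta$. At the times
$\delta,2\delta,\ldots,t$, it is replaced by its image under $\Theta$.

We check that $Y\to X$ uniformly on $[0,t]$ as $n\to\infty$. Dropping the index $i$, each coordinate has the form
$$
Y_s=z+B_s+b\delta\lfloor s/\delta\rfloor+K_s-\tilde K_s .
$$
Here $K$ and $\tilde K$ are nondecreasing, and increase only when $Y=0$ and $Y=m$ respectively. Moreover $0\leq Y\leq m+\omega$, where
$\omega$ is the modulus of continuity of $B$ on $[0,t]$ at scale $\delta$. So $Y\wedge m$ is the Skorokhod reflection in $[0,m]$ of a path
within $|b|\delta+\omega$ of $z+B_s+bs$. This reflection map is Lipschitz for the supremum norm on c\`adl\`ag paths \cite{KLRS}, which
proves the convergence.

Put $Z_n=\sup_{s\leq t}|Y_s|$ and $Z=\sup_{s\leq t}|X_s|$. Let $V_\rho h=P^\rho_\delta(h\circ\Theta)$, which is a positive operator. Fix
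$\rho\leq\rho'$.

(i) The map $\Theta$ acts monotonically on each coordinate and does not increase it. So $h\mapsto h\circ\Theta$ preserves the nonnegative
elements of $\cS$. By Lemma~\ref{lem:sub}, $V_\rho$ preserves them too, and $V_{\rho'}\leq V_\rho$ on them. By induction
$V_{\rho'}^n1\leq V_\rho^n1$, that is,
$$
\PP^{\rho'}_z(Z_n<1)\leq\PP^\rho_z(Z_n<1).
$$
By Brownian scaling, the same holds with any level $r>|z|$ in place of $1$. Letting $n\to\infty$ gives
$\PP_z^{\rho'}(Z<r)\leq\PP_z^\rho(Z\leq r)$. Letting $r\uparrow1$ proves (i).

(ii) Let $\cS'$ be the set of continuous, nonnegative, supermodular functions on $[0,\infty)^2$ that vanish outside $E$. It contains
$h_0=(1-x-y)^+$. It is preserved by composition with $\Theta$, which is now a translation by a nonnegative vector.

Let $h\in\cS'$ and write $P^\rho_\delta h=\Lambda(w,q)$. Since $-h\in\cS$, Lemma~\ref{lem:sub} gives $w\geq0$ and
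$P_\delta^{\rho}h\leq P_\delta^{\rho'}h$. Also $q\geq0$, because $P^\rho_\delta h$ is nonnegative and vanishes on $\d$. Extended by zero,
$P^\rho_\delta h$ is thus a positive mixture of the supermodular functions $\mathbf 1_{x<x',\,y<y'}$. So it belongs to $\cS'$.

By induction $V_\rho^nh_0\leq V_{\rho'}^nh_0$. Scaling and letting $n\to\infty$ as before, we get
$$
\EE^\rho_z[r-|X_t|;\,Z<r]\leq\EE^{\rho'}_z[r-|X_t|;\,Z\leq r].
$$
Letting $r\uparrow1$ proves the first claim. For the second, note that $|X_s|\geq|z|+B^1_s+B^2_s$. Hence
$\PP_z(1<\tau)\leq C(1-|z|)$ for all $z\in E$. By the Markov property,
$$
C^{-1}\PP_0(t+1<\tau)\leq\EE_0[1-|X_t|;\,t<\tau]\leq\PP_0(t<\tau).
$$
So the expected free memory has exponential rate $\lambda_0$, and the claim follows.
\end{proof}

\subsection{Three or more stacks}

Let $t_d$ be the infimum of the times $t$ for which some coupling of $d$ driftless stacks satisfies $\PP_0(\tau\leq t)=1$.
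Proposition~\ref{prop:any} shows that $t_2=\infty$.

\begin{thm}
\label{thm:many}
Consider $d\geq3$ driftless stacks, initially empty.
\begin{enumerate}
\item[(i)] Deadlock can be forced in bounded time, and
$$
\frac{\pi}{2d^2}\leq t_d\leq\frac{\pi}{2d^2}\Big(\frac{d-1}{d-2}\Big)^2 .
$$
\item[(ii)] Let $\kappa=\sup_{u>0}(1-\cos u)/u=0.7246\ldots$ For every coupling and every $0<k<d/\kappa$,
$$
\PP_0(t<\tau)\leq\frac{e^{-k^2t/2}}{1-\kappa k/d},\qquad t\geq0 .
$$
In particular, $\liminf_{t\to\infty}-t^{-1}\log\PP_0(t<\tau)\geq d^2/(2\kappa^2)>0.95\,d^2$.
\end{enumerate}
\end{thm}

The rate in (ii) is within a factor $1.3$ of the best possible. Indeed, if $B^1=\cdots=B^d$, then $\tau$ is the hitting time of $1/d$ by
one reflected Brownian motion, and the rate is $\pi^2d^2/8$. For independent stacks, the rate is the first Dirichlet eigenvalue of
$-\frac12\Delta$ in the unit ball of $\ell^1$. That ball has volume $2^d/d!$, so the rate is at least $cd^3$ by the Faber--Krahn
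inequality. For large $d$, perfect correlation thus gives a much lower deadlock rate than independence.

To prove (i), we keep the noise tangent to the level sets of a suitable function. This device is standard in the stochastic
representation of curvature flows; see Larsson and Ruf \cite{LR} and the references there. They fix the trace of the covariance matrix,
whereas we must fix each diagonal entry. This leads to a polygon inequality, which is why three stacks are needed.

\begin{proof}
(i) For every coupling, $|X_t|$ is a submartingale. If $\tau\leq t$ almost surely, then
$1=\EE|X_\tau|\leq\EE|X_t|=d\sqrt{2t/\pi}$. This is the lower bound.

For the upper bound, let
$$
O=\Big\{p\in(0,\infty)^d:\ p_i<\sum_{j\neq i}p_j\text{ for all }i\Big\}.
$$
We first construct a continuous map $\Sigma$ from $O$ to the correlation matrices such that $\Sigma(p)p=0$. Each $p\in O$ is the list of
side lengths of a nondegenerate planar polygon. So there are unit vectors $e_i\in\mathbb R^2$, not all parallel, with $\sum_ip_ie_i=0$.
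As a function of the angles of the $e_i$, this sum has rank two. By the implicit function theorem, the $e_i$ can be chosen continuously
near $p$. Their Gram matrices define $\Sigma$ locally. The conditions on $\Sigma(p)$ are convex, so a partition of unity defines $\Sigma$
on all of $O$.

Put $\varepsilon=1/(d-1)$ and $t_*=\pi/(2d^2(1-\varepsilon)^2)$, which is the claimed upper bound. With $N$ a standard Gaussian variable,
let
$$
u(t,x)=\varepsilon x+(1-\varepsilon)\,\EE\big|x+\sqrt{t_*-t}\,N\big|,\qquad 0\leq t\leq t_*,\quad x\geq0 .
$$
This function is continuous and $u(t_*,x)=x$. For $t<t_*$, it satisfies $u_t+\frac12u_{xx}=0$ and $\varepsilon\leq u_x<1$. Since
$(d-1)\varepsilon=1$, the vector $p(t,z)=(u_x(t,z_i))_{i\leq d}$ lies in $O$ for every $z\in[0,\infty)^d$. Consider the equation
$$
dB_t=\Sigma(p(t,X_t))^{1/2}\,dW_t\quad(t<t_*),\qquad dB_t=dW_t\quad(t\geq t_*),
$$
where $W$ is a $d$-dimensional Brownian motion, $B_0=0$, and $X$ is the coordinatewise reflection of $B$. The coefficient is bounded and
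progressive, and for each $t$ it is continuous in the path of $B$. Under these conditions a weak solution exists, by Skorokhod's theorem
\cite[Theorem 21.9]{Kal}. By L\'evy's characterization each $B^i$ is a Brownian motion, so we have a coupling.

For $t<t_*$, It\^o's formula gives
$$
d\sum_iu(t,X^i_t)=p(t,X_t)\cdot dB_t+\varepsilon\sum_idK^i_t .
$$
The martingale term has zero quadratic variation, because $\Sigma(p)p=0$. So the sum is nondecreasing, and almost surely
$$
|X_{t_*}|\geq d\,u(0,0)=d(1-\varepsilon)\sqrt{2t_*/\pi}=1 .
$$

(ii) For every coupling, $e^{k^2t/2}d^{-1}\sum_i\cos kX^i_t$ is a martingale started at $1$. Since $\cos u\geq1-\kappa u$ for $u\geq0$, we
have $d^{-1}\sum_i\cos kX^i_t\geq1-\kappa k/d>0$ for $t\leq\tau$. Stopping at $t\wedge\tau$ gives the result.
\end{proof}

\section{Comparison with simulations}
\label{sec:sim}

The stacks in \cite[Section 5.1]{CSV} are driven by $W^1+\sigma W^2$ and $\sigma W^1+W^2$, with $W^1$ and $W^2$ independent. This is our
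model with $\rho=2\sigma/(1+\sigma^2)$, run at speed $1+\sigma^2$. For $0\leq\sigma<1$, Theorem~\ref{thm:spec} gives
$$
\lambda_0=\frac{\pi^2}{2}(1+\sigma^2),\qquad\gamma=3\lambda_0 .
$$

\begin{center}
\begin{tabular}{l|cccc}
$\sigma$ & $0$ & $0.5$ & $0.7$ & $0.9$\\ \hline
exact $\lambda_0$ & $4.93$ & $6.17$ & $7.35$ & $8.93$\\
estimate in \cite{CSV} & $4.65$ & $5.69$ & $6.73$ & $8.06$\\
estimate divided by $1+\sigma^2$ & $4.65$ & $4.55$ & $4.52$ & $4.45$
\end{tabular}
\end{center}

The last line shows that the reported growth disappears once the variances are normalized. The estimates are $6$ to $10$ percent too low.
A time discretization that misses some boundary crossings would err in this direction, but we have not checked that this is the cause. The
simulations also place the maximum of the density at the origin. By Theorem~\ref{thm:spec}(iii), the density is in fact unbounded there
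for $0<\sigma<1$.

\section{Concluding remarks and further questions}
\label{sec:ccl}

Our exact results use equal variances and the absence of drift. We have not proved that the monotonicity in Theorem~\ref{thm:sign} is
strict, and we have not treated drifts of opposite signs.

For $d\geq3$, the exact value of $t_d$ is open. So is the smallest deadlock rate over all couplings, which lies between $0.95\,d^2$ and
$\pi^2d^2/8$. It would be interesting to know whether perfect correlation minimizes the rate among constant correlation matrices.

\end{document}
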